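# How Far Can a Swap Rule Go? Sharp Inference-Time Scaling for Independent Atoms in Restoring-Field Wells

Claude

*Autonomous unpublished manuscript*

## Abstract

The molecular generator EBMol converts compute into quality by parallel tempering on an atom-additive energy. It compares replicas by their largest per-atom energy, which works unexpectedly better than the average. We determine the limit of all such rules on a model landscape. There are $N$ non-interacting atoms, each with a correct well of radius $w_0$ and a spurious well of radius $w_1<w_0$. Both wells have the profile learned by Restoring Field Matching. Let $R=(w_0/w_1)^2$. We consider Langevin steps from a finite menu, with stable step sizes and a bounded temperature shared by all atoms of a replica.

Whatever rule is used to swap, copy, reject or restart, a defect-free molecule costs at least $N^{1/R-o(1)}$ steps. A single chain that is tuned to the landscape and observes only the largest per-atom energy attains this exponent. Two-way decisions that depend in a Lipschitz way on the average energy need a strictly larger exponent, which is exactly $1/(R-1)$ when $R\ge3$. A polynomial lower bound persists for independent atoms in any smooth dissipative potential with a nondegenerate spurious minimum.

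## 1 Introduction

An explicit energy lets a generative model keep improving a sample for as long as compute is available. Griesbacher et al. [1] use this in EBMol. They train an atom-additive energy by Restoring Field Matching (RFM) and sample it by parallel tempering. On GEOM-Drugs, molecule stability rises from 24.7% to 61.4% as the budget grows from 1080 to 7240 evaluations. They list this cost as a limitation and expect better samplers to lower it.

Their ablation shows that the swap rule matters. At 1960 evaluations, swapping on the largest per-atom energy (*Atom Max*) gives 40.0% stable molecules, against 22.0% for the average (*Atom Avg*). Neither rule is designed to preserve a Gibbs measure, so mixing-time theory does not say how good they are, or what a better rule could achieve.

In this work, we treat a swap rule as a feedback controller for a temperature that all atoms must share. Heat that repairs one atom can damage the others, and each decision carries only a few bits with which to protect them. For independent atoms with two RFM wells, these two constraints determine the optimal exponent.

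Our contributions, for this landscape and the Langevin moves of Section 3.2, are as follows:

- We prove that every sampler needs $N^{1/R-o(1)}$ steps. With a polynomially smaller budget $T$, the best expected fraction of defects is $T^{1-R+o(1)}$, so feedback does not improve the scaling exponent there.
- We construct a sampler that reads only the Atom-Max statistic and succeeds in $N^{1/R+\varepsilon}$ steps, for any $\varepsilon>0$.
- We prove that Lipschitz Atom-Avg samplers, including parallel tempering on the average energy, are polynomially slower for every $R>1$.

We also extend the lower bound, without the sharp exponent, to smooth dissipative one-atom potentials with a nondegenerate spurious minimum.

## 2 Related work

**Learned energies and their samplers.** RFM [1] and Equilibrium Matching [2] learn time-independent fields and leave the sampling budget to the user. Ananth and Yue [3] show that small energy and force errors do not guarantee accurate dynamics. We fix a simple defective landscape and optimize over samplers.

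**Annealing and tempering.** The closest scaling law is due to Huse and Fisher [4]; see also [5]. Under slow cooling, independent two-level systems with gap $\Delta$ and barrier $B$ retain a fraction of about $T^{-\Delta/B}$ of defects. Catoni [6] proves optimal exponents for monotone schedules on finite spaces. These results do not constrain rules that reheat or look at the state. Alternating heat and descent is the idea of thermal cycling [7] and intermittent diffusion [8], and we borrow it in our upper bounds. Spectral gap bounds for parallel tempering [9, 10, 11] assume Gibbs-preserving swaps, and [12] analyzes restarts. We know of no earlier lower bound that covers arbitrary swap rules.

**Feedback control.** Gao, Xu and Zhou [13] control the temperature of one Langevin diffusion through a Hamilton–Jacobi–Bellman equation. The principle that information limits the gain from feedback is due to Touchette and Lloyd [14], and our counting of decision sequences is an instance of it. Cao, Dinis and Parrondo [15] study feedback shared by many Brownian particles in a ratchet. Our new ingredients are a sharp single-atom lower bound over all schedules, a matching controller, and the separation between the two statistics.

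## 3 Method

### 3.1 Problem formulation

A molecule is $\mathbf x=(x_1,\dots,x_N)$, where $x_i\in\mathbb R^d$ is the displacement of atom $i$ from its reference position. Its energy is $E(\mathbf x)=\sum_iV(x_i)$, with per-atom energies $V(x_i)$. The dimension $d$ and the potential $V$ are fixed while $N\to\infty$.

Train RFM on the reference molecule, with a standard Gaussian prior, no alignment, and smoothing function $\tanh(\gamma t)$. The best energy of the above form is a radial well $H(x)=h(|x|)$ (Lemma 1). We add one spurious copy of it:

$$
V(x)=\min\{H(x),\ \Delta+H(x-a)\},\qquad |a|=w_0+w_1,\qquad \Delta=h(w_0)-h(w_1), \tag{1}
$$

where $w_0>w_1>0$. Below the barrier $h_*=h(w_0)$, the landscape consists of the tangent open balls $B_0=B(0,w_0)$ and $B_1=B(a,w_1)$. Put $R=(w_0/w_1)^2$. Every $R>1$ occurs with arbitrarily small excess RFM loss per atom.

An atom is a *defect* if gradient descent with step $1/\gamma$ carries it to $a$. A molecule is *valid* if it has no defects.

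### 3.2 Samplers and swap rules

A *move* is a pair $(\eta,\tau)\in(0,1/\gamma]\times[0,1]$. It acts by

$$
\mathbf x\leftarrow\mathbf x-\eta\nabla E(\mathbf x)+\sqrt{2\eta\tau}\,\boldsymbol\xi,\qquad\boldsymbol\xi\sim\mathcal N(0,I),
$$

and is *cold* if $\tau=0$.

A *sampler* has a menu of $M$ moves and keeps a list of molecules. In each of $T$ rounds it appends one of the following:

- a fresh standard Gaussian sample;
- a copy of a listed molecule;
- the result of one move applied to a listed molecule.

The last molecule is the output. The menu and the rule for choosing actions may depend on $N$ and $V$, and the rule may inspect every coordinate. This covers tempering with any ladder and swap rule, harvesting, Metropolis rejection, restarts and population resampling. We assume $\log M\le N^{o(1)}$.

An *Atom-Avg sampler* is more restricted. Given its previous actions, at most two next actions are possible. It chooses between them at random, with probabilities that are $\Lambda$-Lipschitz, in the supremum norm, in the values $E/N$ of the listed molecules. An *Atom-Max sampler* is defined in the same way, with $\max_iV(x_i)$ in place of $E/N$.

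We read the Atom-Avg rule of [1] as a Metropolis swap on $E/N$. Recording each swap attempt by a copy makes it an Atom-Avg sampler with $\Lambda\le2/\tau_{\min}$, where $\tau_{\min}>0$ is the lowest level that takes part in swaps.

### 3.3 Analysis

Appendix A contains the formal statements and proofs. The first three results concern the landscape (1). We start with the limit on all samplers.

**Proposition 1 (Limit of all swap rules, informal).** *Let $T=\lfloor N^\theta\rfloor$ with $0<\theta<1/R$. Every sampler outputs a valid molecule with probability tending to zero. The smallest achievable expected fraction of defects is $T^{1-R+o(1)}$.*

The proof compares the two directions over the barrier. Any noise that empties the spurious well can be rescaled by about $w_0/w_1$ to empty the correct one. A heating phase that repairs a defect with probability $p$ therefore creates one with probability at least about $p^R$. This leaves about $NT^{1-R}$ defects, and $T$ decisions can remove only about $T$ of them, up to a logarithmic factor.

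The next two results separate the two statistics.

**Proposition 2 (Atom Max is optimal, informal).** *For every $\theta>1/R$, some Atom-Max sampler with one chain, two moves and constant $\Lambda$ succeeds in $N^\theta$ rounds with probability tending to one.*

**Proposition 3 (Atom Avg is not, informal).** *Atom-Avg samplers with $\Lambda\le N^{o(1)}$ and $T\le N^\theta$ fail with probability tending to one if*

$$
\theta<\min\Big\{\frac2{R+1},\ \frac1{R-1}\Big\}.
$$

*This threshold exceeds $1/R$. It is sharp for $R\ge3$.*

The obstruction does not depend on the particular form (1).

**Proposition 4 (Other landscapes, informal).** *Let $V$ be a $C^2$ dissipative potential with Lipschitz gradient and a nondegenerate spurious minimum. For sufficiently small step sizes, every sampler needs $N^{\Omega(1)}$ rounds.*

### 3.4 Sampling with an Atom-Max thermostat

The maximum reveals that some atom is close to the barrier, but not on which side. One cold step settles this, because the deeper well is steeper at the barrier and loses energy faster. The sampler continues heating only if the energy falls slowly.

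Write $\mathsf m$ for the current largest per-atom energy. Let $\operatorname{ramp}_{[u,u']}$ equal $0$ below $u$, equal $1$ above $u'$, and be linear in between. The parameters are fixed in Appendix A.4.

> **Algorithm 1: one thermostat cycle.** The hot move is $(v/2n,1)$ and the cold move is $(\eta,0)$.
>
> 1. Make up to $n$ hot moves. Before each, raise an *alarm* with probability $\operatorname{ramp}_{[h_*-2\beta,\,h_*-\beta]}(\mathsf m)$. On an alarm, go to step 2. If there is none, go to step 3.
> 2. Make one cold move. Then, with probability $\operatorname{ramp}_{[\Psi_0,\,(\Psi_0+\Psi_1)/2]}(\mathsf m)$, *resume*: make all remaining hot moves without further alarms.
> 3. Make $n$ cold moves.

## 4 Consequences for inference-time scaling

The table gives the number of rounds needed for a valid molecule on (1), up to arbitrarily small changes in the exponents.

| Sampler | Lower bound | Upper bound |
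|---|---|---|
| Arbitrary rule | $N^{1/R}$ | $N^{1/R}$ |
| Atom Max | $N^{1/R}$ | $N^{1/R}$ |
| Atom Avg | $N^{\min\{2/(R+1),\,1/(R-1)\}}$ | $N^{1/(R-1)}$ |
| One chain, fixed schedule | $N^{1/(R-1)}$ | $N^{1/(R-1)}$ |

**The choice of statistic.** Among two-way Lipschitz rules, the maximum is as useful as the entire state, at the level of exponents. For $R\ge3$, the average is no more useful than observing nothing.

**Leaving the sampler class.** If each atom may have its own temperature, $O(\log^3N)$ moves suffice (Remark 2). The polynomial cost is therefore caused by sharing the temperature.

## 5 Conclusion and limitations

**Contributions.** For independent atoms in two RFM wells, we found the optimal compute exponent over all swap rules. The statistic chosen in EBMol is enough to attain it, and Lipschitz rules based on the average are not.

**Limitations.** The results are asymptotic in $N$ and do not predict the numbers in [1], where the budget far exceeds the number of atoms. The model has no interactions, recentering or atom types, and its spurious well is planted. Algorithm 1 is tuned to the landscape and is not EBMol's own swap rule. Proposition 3 does not cover hard thresholds or swaps on the unnormalized total energy; only Proposition 1 applies to those. The exact Atom-Avg exponent for $1<R<3$ remains open.

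**Outlook.** Inertial dynamics and interacting atoms are the natural next cases. In practice, the results suggest using per-atom energies to set local temperatures.

## References

[1] C. Griesbacher, L. Bogensperger, A. Habring, T. Pock. Generating physically consistent molecules with energy-based models. arXiv:2605.18381, 2026.

[2] R. Wang, Y. Du. Equilibrium Matching: generative modeling with implicit energy-based models. arXiv:2510.02300.

[3] P. Ananth, S. Yue. On the theoretical limits of learning unconstrained interatomic potentials. arXiv:2610.15078.

[4] D. Huse, D. Fisher. Residual energies after slow cooling of disordered systems. *Phys. Rev. Lett.* 57, 1986.

[5] L. Stella, G. Santoro, E. Tosatti. Optimization by quantum annealing: lessons from simple cases. arXiv:cond-mat/0502129.

[6] O. Catoni. Rough large deviation estimates for simulated annealing: application to exponential schedules. *Ann. Probab.* 20, 1992.

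[7] A. Möbius et al. Optimization by thermal cycling. *Phys. Rev. Lett.* 79, 1997.

[8] S.-N. Chow, T.-S. Yang, H.-M. Zhou. Global optimizations by intermittent diffusion. In *Chaos, CNN, Memristors and Beyond*, 2013.

[9] D. Woodard, S. Schmidler, M. Huber. Sufficient conditions for torpid mixing of parallel and simulated tempering. *Electron. J. Probab.* 14, 2009.

[10] S. Son. Rapid convergence of tempering chains to multimodal Gibbs measures. arXiv:2604.04823.

[11] P. Rudzis. Spectral gap bounds for parallel tempering derived from the partition function. arXiv:2612.04551.

[12] I. Kontoyiannis, S. Meyn. Fast PAC global optimization via restarted Langevin. arXiv:2609.06196.

[13] X. Gao, Z. Q. Xu, X. Y. Zhou. State-dependent temperature control for Langevin diffusions. arXiv:2011.07456.

[14] H. Touchette, S. Lloyd. Information-theoretic limits of control. *Phys. Rev. Lett.* 84, 2000.

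[15] F. Cao, L. Dinis, J. Parrondo. Feedback control in a collective flashing ratchet. *Phys. Rev. Lett.* 93, 2004.

[16] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[17] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[18] R. Moser, G. Tardos. A constructive proof of the general Lovász local lemma. *J. ACM* 57, 2010.

## A Proofs

Write $f=h'$, $\kappa(r)=f(r)/r$ and $e=a/|a|$. A *schedule* is a deterministic sequence of moves. Under a schedule, one atom follows

$$
X_k=X_{k-1}-\eta_k\nabla V(X_{k-1})+\sigma_k\xi_k,\qquad \sigma_k^2=2\eta_k\tau_k,\qquad X_0\sim\mathcal N(0,I_d).
$$

Let $q(T)$ be the infimum, over schedules with at most $T$ moves, of the probability of ending as a defect. Constants $c,C>0$ may depend on the landscape and on fixed tolerances. They never depend on $N$, $T$ or the schedule.

The following assumption is in force except in Appendix A.6.

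**Assumption 1.** We have $h(0)=f(0)=0$, the difference quotients of $f$ lie in $[m,\gamma]$ with $m>0$, and $\kappa$ is nonincreasing. The potential is (1). Where its branches tie, we use the gradient of the first.

**Remark 1.** We use three consequences.

(a) $H$ is $m$-strongly convex, with $\gamma$-Lipschitz gradient $\kappa(|x|)x$. Hence $x\mapsto x-\eta\nabla H(x)$ is $(1-m\eta)$-Lipschitz.

(b) If $\iota_k\in\{0,1\}$ indicates the active branch, then

$$
X_k=\theta_kX_{k-1}+(1-\theta_k)\iota_ka+\sigma_k\xi_k,\qquad \theta_k\in[0,1-m\eta_k]. \tag{2}
$$

(c) Cold moves contract each of $B_0,B_1$ toward its center. Outside these balls, they lower $V$ by at least $\eta m^2w_1^2/2$. For fixed $\eta$ and $\delta$, they therefore bring any $x$ within $\delta$ of $0$ or $a$ in $O(1+|x|^2)$ steps.

### A.1 Preliminaries

**Lemma 1.** *Let $b\in C^1[0,1]$ be concave, with $b(0)=0$ and $0<m\le b'\le\gamma$. For data $\delta_0$ and an independent standard Gaussian prior, the RFM objective over energies $\sum_iV(x_i)$ is minimized by a radial well $H$ whose profile satisfies Assumption 1. The potential (1) has excess loss per atom at most $4\gamma^2w_0^2\,\mathbb P(|z|\ge w_0)$, where $z\sim\mathcal N(0,I_d)$.*

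*Proof.* Per atom, the objective of [1] is $\mathbb E|\nabla V(tz)+u|^2+\lambda_{\rm reg}V(0)^2$. Here $t$ is uniform on $[-1,1]$ and $u=-b(|t|)\operatorname{sign}(t)z$. We have

$$
-\mathbb E[u\mid tz=x]=\kappa(|x|)x,\qquad \kappa(r)=\mathbb E\big[b(|t|)/|t|\ \big|\ |tz|=r\big].
$$

This field is the gradient of a radial $H$ with $H(0)=0$, which minimizes both terms.

Given $|tz|=r$, the density of $s=|t|$ is proportional to $s^{-d}e^{-r^2/2s^2}$. This family is stochastically increasing in $r$, and $b(s)/s\le\gamma$ is nonincreasing. So $\kappa\le\gamma$ is nonincreasing, which bounds the difference quotients of $f$ by $\gamma$.

Next, $f(r)=\mathbb E[y\,b(r/y)\mid |tz|=r]$ with $y=|z|$. The conditional density of $y$ is proportional to $y^{d-2}e^{-y^2/2}\mathbf 1_{y>r}$, again stochastically increasing in $r$. The function $y\,b(r/y)$ is nondecreasing in $y$ and has $r$-derivative at least $m$. This gives the lower bound $m$.

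Finally, the excess loss of (1) is $\mathbb E|\nabla V-\nabla H|^2(tz)$. The integrand vanishes on $B_0$ and is at most $\gamma^2|a|^2$ elsewhere. ∎

**Lemma 2.** *Uniformly over schedules and $k$, the vector $X_k$ is subgaussian. For $N$ independent copies, the average $\bar E$ of $V(X_k)$ satisfies $\mathbb P(|\bar E-\mathbb E\bar E|>t)\le2e^{-cNt^2}$ for $0<t\le1$.*

*Proof.* Let $Y$ be the chain for $H$ with the same start and noise. Then

$$
|X_k-Y_k|\le(1-m\eta_k)|X_{k-1}-Y_{k-1}|+\eta_k\gamma|a|,
$$

so $|X_k-Y_k|\le\gamma|a|/m$. The vector $Y_k$ is an odd function of $(X_0,\xi)$. Its squared Lipschitz constant obeys $\lambda_k\le(1-m\eta_k)\lambda_{k-1}+2\eta_k$, and so is at most $\max\{1,2/m\}$. Gaussian concentration gives the first claim. Since $0\le V(x)\le\gamma|x|^2/2$, Bernstein's inequality for subexponential variables [16] gives the second. ∎

We use two standard facts about the standard Gaussian measure $\mu$ in any dimension. For Borel sets $A$ and $\mathcal K$,

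$$
\operatorname{dist}(A,\mathcal K)\le\sqrt{2\log(1/\mu(A))}+\sqrt{2\log(1/\mu(\mathcal K))}. \tag{3}
$$

This is Gaussian concentration [17] applied to $\operatorname{dist}(\cdot,\mathcal K)$. If $\mathcal K=-\mathcal K$, the change of variables formula and Jensen's inequality give

$$
\mu(u+\mathcal K)\ge e^{-|u|^2/2}\mu(\mathcal K). \tag{4}
$$

For an interval $W$ of steps, put $\|\zeta\|_W=\max_{[k,l]\subset W}|\sum_{i=k}^l\sigma_i\zeta_i|$. For any $\theta_i\in[0,1]$ and $[k,l]\subset W$, summation by parts gives

$$
\Big|\sum_{i=k}^l\theta_{i+1}\cdots\theta_l\,\sigma_i\zeta_i\Big|\le\|\zeta\|_W. \tag{5}
$$

This bound is deterministic, so the $\theta_i$ may depend on the noise.

### A.2 One atom under an arbitrary schedule

**Lemma 3.** *For each $R'>R$ there is $c>0$ such that $q(T)\ge cT^{1-R'}$ for all $T\ge1$.*

*Proof.* Choose $0<\delta<w_1/4$ such that

$$
\varrho=\frac{w_0+3\delta}{w_1-2\delta}\quad\text{satisfies}\quad\varrho^2<R'.
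$$

By Lemma 2, there is $K$ with $\mathbb P(|X_k|\le K)\ge1/2$ for all schedules and all $k$. For $L>0$, put $L'=L+1/\gamma$ and $K_L=K+|a|+\varrho w_1(1+2\gamma L')+1$. Choose $L$ large, and then $\nu\in(0,1)$ small, so that

$$
(K_L+|a|)e^{-mL}+\nu<\frac{m\delta}{2\gamma},\qquad \nu e^{2\gamma L'}\le\delta. \tag{6}
$$

Extend the schedule forever by cold moves of size $1/\gamma$. Divide it into consecutive *blocks*, each with total step size in $[L,L']$. On a union $W$ of at most four consecutive blocks, $\sum\sigma_k^2\le8L'$. Embedding the noise in a Brownian motion shows that $\mathbb P(\|\xi\|_W\le\nu)\ge\vartheta$, with $\vartheta>0$ independent of the schedule.

**Step 1: survival of a defect.** For $j\ge3$, let $Y^j$ be the chain for $H$, driven by $\xi$ and started at $0$ at the beginning of block $j-1$. Let $A_j$ be the event that $|Y^j|\ge w_1-\delta$ at some step of blocks $j-1,j$. Put $p_j=\mathbb P(A_j)$. Then $p_j=0$ for $j>T+1$.

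We claim:

> (S) If $|X-a|\le\delta$ at the beginning of block $j-1$, and no $A_i$ with $i\ge j$ occurs, then $X$ stays in $B_1$ forever.

While $X\in B_1$, the processes $X-a$ and $Y^j$ follow the same contracting recursion. They stay within $\delta$ of each other, which keeps $X$ in $B_1$ through block $j$. Now suppose that $X$ has stayed in $B_1$ through block $i-1$. At the end of that block, $|X-a-Y^i|\le w_1e^{-mL}\le\delta$. The same argument then covers block $i$, and (S) follows by induction.

**Step 2: a cheap escape path.** Suppose $p_j>0$, and let $W$ consist of blocks $j-1,j$. Apply (3) to $A_j$ and $\{\|\zeta\|_W\le\nu\}$. We obtain $\xi\in A_j$ and $\zeta$ with $\|\zeta\|_W\le\nu$ such that $u=\xi-\zeta$ has Euclidean norm

$$
|u|\le\sqrt{2\log(1/p_j)}+C.
$$

By Gronwall's inequality and (6), the paths for $H$ driven by $\xi$ and by $u$ differ by at most $\delta$. Hence the path $\phi$ driven by $u$ reaches norm $\ell=w_1-2\delta$.

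Extend $f$ by $f(r)=mr$ for $r<0$, and set $G_k(r)=r-\eta_kf(r)$. The difference quotients of $G_k$ lie in $[0,1-m\eta_k]$. Starting from $0$ at the beginning of $W$, define

$$
r_k=G_k(r_{k-1})+\sigma_kv_k,\qquad v_k=|u_k|.
$$

By induction, $r_k\ge|\phi_k|$. So there is a first step $n\in W$ with $r_n\ge\ell$. Lower $v_n$ so that $r_n=\ell$. Set $v_k=0$ after step $n$, and $v_k=r_k=0$ in block $j-2$. Then

$$
|v|\le|u|,\qquad \sum_k\sigma_kv_k=\ell+\sum_{k\le n}\eta_kf(r_{k-1})\le w_1(1+2\gamma L'). \tag{7}
$$

Since $\kappa$ is nonincreasing, $f(\varrho r)\le\varrho f(r)$ for $r\ge0$. Therefore

$$
\varrho r_k\le G_k(\varrho r_{k-1})+\varrho\sigma_kv_k\qquad(k\le n). \tag{8}
$$

**Step 3: the rescaled path creates a defect.** Let $F_j$ be the event that, on blocks $j-2,\dots,j+1$,

$$
\xi_k=\varrho v_ke+\zeta_k\quad\text{with}\quad\|\zeta\|\le\nu.
$$

By (4) and $\varrho^2<R'$, we have $\mathbb P(F_j)\ge\vartheta e^{-\varrho^2|u|^2/2}\ge c\,p_j^{R'}$.

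Assume that $F_j$ occurs and that $|X|\le K$ at the beginning of block $j-2$. We show that $|X-a|\le\delta$ at the end of block $j+1$. Write $X_k=z_ke+y_k$ with $y_k\perp e$. By (2), (5) and (7), we have $|X_k|\le K_L$ throughout the four blocks. From the end of block $j-2$ onward,

$$
|y_k|\le Ke^{-mL}+\nu<m\delta/\gamma.
$$

For any $x=ze+y$ with active branch $\iota$, put $z'=z-\iota|a|\le z$. Then

$$
\langle\nabla V(x),e\rangle=\kappa(|x-\iota a|)\,z'\le f(z')\le f(z).
$$

The first inequality uses the monotonicity of $\kappa$ if $z'\ge0$, and $\kappa\ge m$ if $z'<0$. Together with (8), it gives

$$
z_k-\varrho r_k\ge\theta_k'(z_{k-1}-\varrho r_{k-1})+\sigma_k\langle\zeta_k,e\rangle,\qquad \theta'_k\in[0,1-m\eta_k].
$$

By (5) and (6), $z_n\ge\varrho\ell-Ke^{-mL}-\nu\ge w_0+2\delta$.

The function $H(x)-\Delta-H(x-a)$ vanishes at $w_0e$. Its derivative along $e$ is at least $m|a|$, and its gradient has norm at most $\gamma|a|$. So the spurious branch is active on

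$$
\Gamma=\{z\ge w_0+\delta,\ |y|<m\delta/\gamma\}.
$$

After step $n$, as long as the atom has remained in $\Gamma$, (2) and (5) place $X_k-a$ within $\nu$ of $\Pi_k(X_n-a)$, where $\Pi_k=\theta_{n+1}\cdots\theta_k$. Thus

$$
z_k\ge\min\{z_n,|a|\}-\nu\ge w_0+\delta,
$$

and the atom stays in $\Gamma$. At the end of block $j+1$ we have $\Pi_k\le e^{-mL}$, so (6) gives $|X_k-a|\le\delta$.

**Step 4: summation.** Suppose first that $\sum_{j\ge3}p_j\le1/4$. With probability at least $c$, we have $|X_0-a|\le\delta/2$ and $\|\xi\|\le\nu$ in block 1. The atom then ends that block within $\delta$ of $a$. By (S) and independence, it is a defect with probability at least $3c/4$.

Otherwise, let $j_*$ be the largest index with $\sum_{j\ge j_*}p_j>1/4$. Choose a residue class modulo 4 whose members $\mathcal J$ in $[j_*,T+1]$ satisfy $\sum_{\mathcal J}p_j\ge1/16$. Shrink each $F_j$, as an event of the same four blocks, so that $\mathbb P(F_j)=cp_j^{R'}\le p_j$. For $j\in\mathcal J$, let $D_j$ be the intersection of three events:

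- $|X|\le K$ at the beginning of block $j-2$;
- $F_j$ occurs;
- no $A_i$ with $i\ge j+3$ occurs, and no $F_i$ with $i\in\mathcal J$, $i>j$, occurs.

These events depend on disjoint sets of Gaussian variables. The third has probability at least $1-2\sum_{i>j}p_i\ge1/2$. The events $D_j$ are disjoint, and each produces a defect by Step 3 and (S). By convexity, the defect probability is at least

$$
\frac c4\sum_{j\in\mathcal J}p_j^{R'}\ge\frac c4\,16^{-R'}\,T^{1-R'}.\qquad∎
$$

For the upper bounds, let $S(1),\dots,S(n)$ be a centered isotropic Gaussian random walk whose total variance per coordinate is $v\to0$. Lévy's inequality and (4) give, for fixed $r,\delta>0$ and $x$,

$$
\mathbb P\big(\max_k|S(k)|\ge r\big)\le e^{-(r^2-o(1))/2v},\qquad \mathbb P\big(S(n)\in B(x,\delta)\big)\ge\tfrac12e^{-|x|^2/2v}. \tag{9}
$$

**Lemma 4.** *We have $q(T)=T^{1-R+o(1)}$. Two distinct moves suffice for the upper bound.*

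*Proof.* Lemma 3 gives the lower bound. Fix a small $\delta>0$, and put

$$
n=\lceil\log^2T\rceil,\qquad v=\frac{(w_1+2\delta)^2}{2(1-\delta)\log T}.
$$

Make $n$ cold moves of size $1/\gamma$. Then repeat a cycle consisting of one move $(v/2,1)$ and $n$ such cold moves.

Except with probability smaller than every power of $1/T$, all Gaussian vectors used have squared norm at most $\log^{3/2}T$. By Remark 1(c), every descent then ends within $\delta/2$ of a minimum.

From such a state, a defect is repaired if the added noise lies in $B(-(w_1+2\delta)e,\delta)$. A defect is created only if that noise has norm at least $w_0-\delta$. By (9), these events have probabilities at least $p$ and at most $p'$, respectively, where

$$
p=\tfrac12T^{-(1-\delta)},\qquad p'=T^{-(1-\delta)(w_0-\delta)^2/(w_1+2\delta)^2+o(1)}.
$$

Let $\pi_j$ be the probability that all descents so far have finished and the atom is a defect after cycle $j$. Then $\pi_j\le(1-p)\pi_{j-1}+p'$. After $\lfloor(T-n)/(n+1)\rfloor$ cycles, this is at most $e^{-T^{\delta/2}}+p'/p$ for large $T$. Let $\delta\to0$. ∎

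A fixed schedule with defect probability $\pi$ succeeds with probability $(1-\pi)^N$. Lemma 4 therefore gives the last row of the table in Section 4.

### A.3 Arbitrary swap rules

**Proposition 1′.** *The number $D$ of defects in the output of any sampler satisfies*

$$
\max\{\mathbb P(D=0),\,e^{-\mathbb ED}\}\le\exp\big(T\log((M+1)T)-Nq(T)/2\big). \tag{10}
$$

*Let $T=\lfloor N^\theta\rfloor$ with $0<\theta<1/R$, and let $\log M\le N^{o(1)}$. Then $\mathbb P(D=0)\le\exp(-NT^{1-R-o(1)})$ and $\mathbb ED\ge NT^{1-R-o(1)}$. A fixed schedule attains $\mathbb ED\le NT^{1-R+o(1)}$.*

*Proof.* Draw an independent Gaussian vector in $\mathbb R^{Nd}$ for each round in advance. Call a deterministic sequence of $T$ actions a *plan*. There are at most $((M+1)T)^T$ plans.

Under a fixed plan $\alpha$, each listed molecule descends from one fresh sample through a fixed schedule of at most $T$ moves. Its atoms are independent and identically distributed. The number $D_\alpha$ of defects in the output is therefore binomial, with parameter at least $q(T)$. Hence

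$$
\mathbb Ee^{-D_\alpha}\le e^{-(1-\exp(-1))Nq(T)}\le e^{-Nq(T)/2}.
$$

On every outcome the sampler follows some plan, so $e^{-D}\le\sum_\alpha e^{-D_\alpha}$. Both quantities on the left of (10) are at most $\mathbb Ee^{-D}$, which proves (10).

When $\theta R<1$, the term $T\log((M+1)T)=N^{\theta+o(1)}$ is negligible against $Nq(T)=N^{1-\theta(R-1)+o(1)}$. Lemma 4 gives the remaining claims. ∎

The bound (10) holds even for a rule that sees all future noise.

### A.4 The Atom-Max thermostat

**Proposition 2′.** *For each $\varepsilon>0$, the parameters of Algorithm 1 can be chosen so that the following holds. Draw one prior sample, make $n$ cold moves, and repeat the cycle. After at most $N^{1/R+\varepsilon}$ rounds, all atoms lie in $B_0$ with probability $1-o(1)$. The Lipschitz constant $\Lambda$ does not depend on $N$.*

*Proof.* **Step 1: parameters.** Choose a small $s\in(0,w_0/4)$, and then $0<\delta<\min\{s,w_1\}/4$, such that

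$$
\frac{(w_1+2\delta)^2}{(w_0-2s)^2}<\min\Big\{1,\frac1R+\frac\varepsilon2\Big\},\qquad \frac{8\delta w_1}{(w_0-2s)^2}<\frac s{2w_0}. \tag{11}
$$

Put $n=\lceil\log^2N\rceil$ and $v=(w_0-2s)^2/(2\log N)$. Let $G$ bound $|\nabla V|$ on the ball of radius $|a|+9w_0$ about the origin. Define

$$
\Psi_0=h(w_0-\eta f(w_0)),\qquad \Psi_1=\Delta+h(w_1-\eta f(w_1)).
$$

Choose the constant $\eta\le1/\gamma$ so small that $\eta G\le\delta/4$ and $\Psi_0\ge\Delta+h(w_1-\delta)$. Since $f$ is strictly increasing,

$$
h_*-\Psi_0=\int_0^{\eta f(w_0)}f(w_0-x)\,dx>\int_0^{\eta f(w_1)}f(w_1-x)\,dx=h_*-\Psi_1.
$$

So $\Psi_1>\Psi_0$. By continuity, we can choose $\beta>0$ with two properties:

- $h_*-2\beta>\max\{h(w_0-s+\delta),\ \Delta+h(\delta)\}$;
- every point of $B_1$ with energy at least $h_*-2\beta$ has energy at least $(\Psi_0+\Psi_1)/2$ after one cold move.

Both ramps have slopes independent of $N$, so this is an Atom-Max sampler with constant $\Lambda$.

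**Step 2: regular cycles.** Call a molecule *relaxed* if each atom $i$ is within $\delta/2$ of a point $c_i\in\{0,a\}$. By Remark 1(c), the initial descent gives a relaxed molecule with probability $1-o(1)$.

Consider a cycle that starts from a relaxed molecule with $D$ defects. Draw the noise of all $n$ hot moves in advance, and let $S_i(k)$ be its partial sums for atom $i$. Call the cycle *regular* if all increments have norm at most $(\log N)^{-1/2}$ and all $|S_i(k)|\le4w_0$. For large $N$, this has probability at least $1-N^{-10}$.

In a regular cycle, (2) and (5) keep all atoms in the ball where $|\nabla V|\le G$. During steps 1 and 2 of the algorithm, after $k$ hot moves,

$$
|x_i-c_i-S_i(k)|\le\delta/2+Gv/2+G\eta\le\delta. \tag{12}
$$

The final descent makes the molecule relaxed again.

Define the events

$$
\begin{aligned}
U_i&=\{\textstyle\max_k|S_i(k)|\ge w_0-s\}&&\text{for }c_i=0,\\
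W_i&=\{\textstyle\max_k|S_i(k)|\ge w_1-2\delta\}&&\text{for }c_i=a,\\
Z_i&=\{S_i(n)\in B(-(w_1+2\delta)e,\delta)\}&&\text{for }c_i=a.
\end{aligned}
$$

Events of different atoms are independent. Put $p=\frac12N^{-(w_1+2\delta)^2/(w_0-2s)^2}$. By (9) and (11), for large $N$,

$$
\sum_i\mathbb P(U_i)\le N^{-s/w_0},\qquad \mathbb P(Z_i)\ge p,\qquad \mathbb P(W_i)\le N^{s/(2w_0)}p. \tag{13}
$$

**Step 3: creation requires two rare events.** Assume the cycle is regular. Every hot move made before an alarm starts with $\mathsf m<h_*-\beta$, and displaces each atom by $o(1)$. The set $\{V\le h_*-\beta\}$ is a compact subset of $B_0\cup B_1$. Hence no atom leaves its ball unless heating is resumed.

After the cold move in step 2, every atom in $B_0$ has energy at most $\Psi_0$. So heating can resume only if some defect $j$ has energy above $\Psi_0$. That defect is at distance at least $w_1-\delta$ from $a$, and (12) shows that $W_j$ occurs. Also by (12), an atom with $c_i=0$ can leave $B_0$ only on $U_i$. The number of new defects is thus at most

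$$
\sum_{c_i=0}\mathbf 1_{U_i}\sum_{c_j=a}\mathbf 1_{W_j}.
$$

**Step 4: repairs are not interrupted.** Suppose that no $U_i$ occurs. Then all atoms with $c_i=0$ keep energy below $h_*-2\beta$. Any alarm is therefore caused by a defect, and the choice of $\beta$ forces heating to resume. All $n$ hot moves are made. By (12), every defect for which $Z_i$ occurs ends in $B_0$.

**Step 5: drift.** In a regular cycle, the new number $D'$ of defects satisfies

$$
D'\le D-\mathbf 1_{\{\text{no }U_i\}}\sum_{c_j=a}\mathbf 1_{Z_j}+\sum_{c_i=0}\mathbf 1_{U_i}\sum_{c_j=a}\mathbf 1_{W_j}.
$$

The right side is nonnegative on every outcome. Independence and (13) give

$$
\mathbb E[D'\mathbf 1_{\rm regular}]\le D\big(1-p(1-N^{-s/w_0})+pN^{-s/(2w_0)}\big)\le D(1-p/2).
$$

Run $J=\lceil4p^{-1}\log N\rceil$ cycles. The probability that the start is relaxed, all cycles are regular, and a defect remains is at most $N(1-p/2)^J\le1/N$. The probability of an irregular cycle is at most $JN^{-10}=o(1)$. By (11), the number of rounds is $O(nJ)\le N^{1/R+\varepsilon}$. ∎

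**Remark 2 (Per-atom temperatures).** Suppose that atoms may be heated separately. After each descent of $\lceil\log^2N\rceil$ cold moves, apply one move $(1/\gamma,1)$ to the atoms with energy at least $\Delta/2$, and a cold move to the others. As in Lemma 4, all descents finish with probability $1-o(1)$. Correct atoms are then never heated, and each defect lands in $B_0$ with probability at least $c$ per cycle. So $O(\log N)$ cycles, or $O(\log^3N)$ moves, suffice. This is local resampling in the sense of Moser and Tardos [18].

### A.5 Rules based on the average

**Proposition 3′.** *For every $0<q\le q(T)$, an Atom-Avg sampler satisfies*

$$
\mathbb P(D=0)\le(2T+1)\exp\big(2\Lambda T\sqrt q-cNq\big). \tag{14}
$$

*This tends to zero for a suitable $q$ if $\Lambda\le N^{o(1)}$ and $T\le N^\theta$ with $0<\theta<\min\{2/(R+1),1/(R-1)\}$. For $\theta>1/(R-1)$, some Atom-Avg sampler succeeds with probability $1-o(1)$.*

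*Proof.* Draw the noise in advance, as before. For a plan $\alpha$, let $\bar E_k^\alpha$ be the average energy of its $k$th molecule, and let $\mu_k^\alpha=\mathbb E\bar E_k^\alpha$. Both depend on $\alpha$ only through $\alpha_1,\dots,\alpha_k$. Conditionally on the noise, the sampler follows $\alpha$ with probability

$$
\prod_k\pi_k(\alpha_k\mid\alpha_{<k},\bar E^\alpha_{<k}),
$$

where $\pi_k$ is its decision rule.

Put $t=\sqrt q$. On the at most two possible actions, define the deterministic weights

$$
\hat\pi_k(\alpha_k\mid\alpha_{<k})=\pi_k(\alpha_k\mid\alpha_{<k},\mu^\alpha_{<k})+\Lambda t.
$$

Summed over all possible prefixes of any fixed length, their products total at most $(1+2\Lambda t)^T\le e^{2\Lambda tT}$.

Say that round $k$ *deviates* if $|\bar E^\alpha_k-\mu^\alpha_k|>t$. If no earlier round deviates, then $\pi_k\le\hat\pi_k$. Summing over prefixes and using Lemma 2, the first deviation occurs at round $k$ with probability at most $2e^{2\Lambda tT}e^{-cNt^2}$. In the same way, the probability of a valid output with no deviation is at most $e^{2\Lambda tT}e^{-Nq}$. Adding these bounds proves (14).

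Choose $R'>R$ with $\theta(R'-1)<1$ and $\theta(R'+1)<2$. By Lemma 3, we may take $q=cN^{-\theta(R'-1)}$. Then $Nq$ grows as a positive power of $N$, and

$$
\frac{\Lambda T\sqrt q}{Nq}\le N^{\theta(R'+1)/2-1+o(1)}\to0.
$$

For the last claim, the fixed schedule of Lemma 4 is an Atom-Avg sampler with $\Lambda=0$. ∎

We have $\min\{2/(R+1),1/(R-1)\}>1/R$ for all $R>1$. The minimum equals $1/(R-1)$ when $R\ge3$.

### A.6 Other landscapes

**Proposition 4′.** *Let $V\in C^2(\mathbb R^d)$ have a $\gamma$-Lipschitz gradient, and let $\langle\nabla V(x),x\rangle\ge m|x|^2-C$ for some $m>0$. Let $a$ be a local minimum with positive definite Hessian. There are $\eta_0,\alpha,c>0$ with the following property. Restrict moves to $\eta\le\eta_0$, and call an atom a defect if descent with step $\eta_0$ converges to $a$. Then $q(T)\ge cT^{-\alpha}$. Consequently, every sampler with $\log M\le N^{o(1)}$ and $T\le N^\theta$, where $\theta<1/(1+\alpha)$, fails with probability tending to one.*

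*Proof.* For small $\eta_0$, dissipativity gives $\mathbb E|X_k|^2\le(1-m\eta_k)\mathbb E|X_{k-1}|^2+C\eta_k$. So there is again $K$ with $\mathbb P(|X_k|\le K)\ge1/2$.

On a small ball $B(a,w_1)$, the potential $V$ agrees with a globally strongly convex function with Lipschitz gradient. To obtain one, cut off the remainder in the quadratic Taylor expansion at $a$. Use its translate in place of $H$, and take $\eta_0$ small enough for its gradient steps to contract. With $\delta=w_1/4$ and $L$ large, Step 1 of Lemma 3 holds unchanged, including (S). Let $v_j$ be the sum of $\sigma_k^2$ over blocks $j-1,j$. Gronwall's and Lévy's inequalities give $p_j\le Ce^{-c/v_j}$.

Fix a small $\nu>0$. If $\sum_{j\ge3}p_j\le1/4$, consider an atom that starts within $\nu$ of $a$ and has $\|\xi\|\le\nu$ in block 1. It ends that block within $\delta$ of $a$, so (S) gives a defect with probability at least $c$.

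Otherwise, define $j_*$ as before. Some $j\ge j_*$ has $p_j\ge1/(4T)$, and hence $v_j\ge c/\log(2T)$. Divide blocks $j-1,j$ greedily into runs in which the steps after the first have total size at most $\nu$. There are at most $1+2L'/\nu$ runs. One of them therefore has variance $v'\ge c/\log(2T)$.

Condition on the position $x$ at the start of this run, where $|x|\le K$. Let $x'$ be its image under the first gradient step. Shift each $\xi_k$ in the run by $\sigma_k(a-x')/v'$. The shift has squared norm $|a-x'|^2/v'\le C\log(2T)$. By (4), with probability at least $cT^{-\alpha}$, the residual noise from the start of the run to the end of block $j$ satisfies $\|\zeta\|\le\nu$.

On this event, the atom ends the run within $C_1\nu$ of $a$, where $C_1$ does not depend on $\nu$. By Gronwall's inequality, it ends block $j$ within $(C_1+1)\nu e^{2\gamma L'}\le\delta$ of $a$, provided $\nu$ was chosen small enough. By (S), it then survives with probability at least $1-\sum_{i\ge j+2}p_i\ge3/4$.

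This proves $q(T)\ge cT^{-\alpha}$. The proof of (10) used only the independence of the atoms under a fixed plan, so it gives the last claim. ∎
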